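# Two Cubic Polynomials Suffice for Universal Approximation by Composition

Claude

*Autonomous unpublished manuscript*

## Abstract

It has been known since the 1930s that compositions of finitely many fixed continuous maps can approximate every continuous self-map of a cube. The standard constructions store a dense sequence of targets inside one generator. In this paper, we decide when the generators can be polynomials. In dimension one, we give two explicit cubics whose compositions are uniformly dense in $C([-1,1],\mathbb R)$. Both the number two and the degree three are optimal. In dimension $d\ge2$, we prove that no finite family of polynomial maps has this property. However, one linear map and one cubic map approximate every diffeomorphism of $\mathbb R^d$ uniformly on compact sets, and hence every map in the $L^p$ norm. This reduces the vocabulary of $O(d^2)$ maps of Cai (2024) to two. The constructions build on two ideas from the study of narrow neural networks by Cai (2023): approximation through flow maps, and the ordering of extrema.

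## 1 Introduction

Composition is the operation behind deep networks, and it is natural to ask what it can approximate with no other operation and no adjustable weights. Schreier & Ulam (1934) found five continuous self-maps of an interval whose compositions are dense among all such maps. Sierpiński (1934) reduced the number to four, and Jarník & Knichal (1935) to two. Two generators also suffice for cubes of any dimension (Cook & Ingram, 1969; Subbiah, 1975). The standard proofs place rescaled copies of a dense sequence of maps on disjoint small cubes, so that one generator serves as an infinite lookup table.

A polynomial cannot contain such a table. Cai (2024) showed that none is needed for $L^p$ approximation when $d\ge2$: a *vocabulary* of $O(d^2)$ affine and piecewise linear flow maps is enough. To our knowledge, it has remained open whether a finite vocabulary of polynomials can have the universal approximation property (UAP), even for $d=1$. In other words, does the Weierstrass theorem hold if the only polynomials allowed are the compositions of finitely many fixed ones?

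We answer this question in every dimension, for both the uniform norm and the $L^p$ norm. Table 1 lists the results.

**Table 1.** Vocabularies for universal approximation on $\mathcal K=[-1,1]^d$.

| Functions | Dimension | Generators | Number needed | Reference |
|---|---|---|---|---|
| $C(\mathcal K,\mathcal K)$ | any | continuous | 2 | Cook & Ingram (1969) |
| $L^p(\mathcal K,\mathbb R^d)$ | $d\ge2$ | piecewise linear | $O(d^2)$ | Cai (2024) |
| $C(\mathcal K,\mathbb R)$ | $d=1$ | cubic | 2 | **Theorem 1** |
| $C(\mathcal K,\mathbb R)$ | $d=1$ | degree $\le2$ | impossible | **Theorem 4** |
| diffeomorphisms | $d\ge2$ | linear and cubic | 2 | **Theorem 2** |
| $L^p(\mathcal K,\mathbb R^d)$ | $d\ge2$ | linear and cubic | at most 2 | **Theorem 2** |
| $C(\mathcal K,\mathbb R^d)$ | $d\ge2$ | any bounded degree | impossible | **Theorem 4** |
| $C(\mathcal K,\mathcal K)$ | any | polynomial or analytic | 2 if $d=1$, otherwise infinite | **Theorem 5** |

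### 1.1 Contributions

1. We prove a Weierstrass theorem for the compositions of two fixed cubics, and show that quadratics fail.
2. We give two polynomial diffeomorphisms of $\mathbb R^d$ whose compositions, without inverses, approximate all diffeomorphisms.
3. We show that the Schreier–Ulam theorem holds with polynomial or analytic generators exactly when $d=1$.

### 1.2 Related work

**Narrow networks.** Cai (2023) obtained the $L^p$-UAP at the minimum width by approximating flow maps with a splitting scheme (Duan et al., 2022), and then using the $L^p$ density of flow maps (Brenier & Gangbo, 2003; Li et al., 2022). In dimension one, the same paper observed that functions with the same ordering of extrema differ only by monotone changes of variables. It then used an activation that contains every ordering. We follow both reductions, with two differences. We have no weights to tune, so the affine maps must themselves be produced by composition. Moreover, a polynomial contains only finitely many orderings.

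**Few generators.** Cuchiero et al. (2020) showed that five vector fields suffice for universal interpolation with real-valued controls. Ismailov (2026) obtained uniform density from two fixed functions when addition is allowed as well as composition. Compositions of low-degree functions with free coefficients have been studied for particular targets, for example by Gawlik & Nakatsukasa (2021).

**Dynamics.** The appearance of flows in the closure of a finitely generated pseudogroup, where inverses are available, is known from Nakai (1994). Asaoka et al. (2017) used connections between repelling and attracting fixed points, together with sign conditions on the Schwarzian derivative, to obtain universal dynamics for generic smooth semigroups on an interval. We use these ingredients too, but we cannot perturb the generators. Our bracket computations are of the kind used by Andersén & Lempert (1992).

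### 1.3 Organization

Section 2 states the results. Section 3 explains how two fixed maps give access to flows. Section 4 treats $d=1$, Section 5 treats $d\ge2$, and Section 6 concludes. The complete proofs are in the Appendix.

## 2 Main results

Throughout, $\mathcal K=[-1,1]^d$ and $1\le p<\infty$. Diffeomorphisms are $C^\infty$, and $g^n$ is the $n$-th iterate of a map $g$. A *vocabulary* $V$ is a set of continuous maps $\mathbb R^d\to\mathbb R^d$. Its *compositions* are the maps
$$g_n\circ\cdots\circ g_1,\qquad n\ge1,\quad g_i\in V.$$
We say that $V$ has the $C$-UAP if these are dense in $C(\mathcal K,\mathbb R^d)$, and the $L^p$-UAP if they are dense in $L^p(\mathcal K,\mathbb R^d)$. Other cubes are obtained by an affine conjugation.

### 2.1 Vocabularies of two polynomials

**Theorem 1.** *For $d=1$, the vocabulary consisting of*
$$P(x)=\frac{x^3}{108}-\frac x2,\qquad Q(x)=4(x+1)^3+3x+2 \tag{1}$$
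*has the $C$-UAP.*

**Theorem 2.** *Let $d\ge2$, let $e_1,\dots,e_d$ be the standard basis, and put*
$$P(x)=\Big(\frac{x_d}2,x_1,\dots,x_{d-1}\Big),\qquad Q(x)=-3x-4x_1^3\,e_1+(1+x_1^2)\,e_2. \tag{2}$$
*Every diffeomorphism of $\mathbb R^d$ is a locally uniform limit of compositions of $P$ and $Q$. Moreover, $\{P,Q\}$ has the $L^p$-UAP.*

With extra coordinates, the approximation becomes uniform.

**Corollary 3.** *Let $d=d_x+d_y$, $f\in C([-1,1]^{d_x},\mathbb R^{d_y})$ and $\varepsilon>0$. There is a composition $w$ of the maps (2) such that the last $d_y$ coordinates of $w(x,0)$ are within $\varepsilon$ of $f(x)$ for all $x\in[-1,1]^{d_x}$.*

### 2.2 Optimality

We say that a continuous map $g:\mathbb R^d\to\mathbb R^d$ has *winding bound* $D\ge1$ if its Brouwer degree satisfies $|\deg(g,\Omega,y)|\le D$ for every bounded open set $\Omega$ and every $y\notin g(\partial\Omega)$. Homeomorphisms have winding bound $1$. Polynomial maps of degree at most $k$ have winding bound $k^d$, by the theorems of Sard and Bézout.

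**Theorem 4.**

1. *The iterates of a single continuous map cannot approximate all diffeomorphisms uniformly on $\mathcal K$.*
2. *For $d=1$, the compositions of all polynomials of degree at most two are nowhere dense in $C(\mathcal K,\mathbb R)$.*
3. *For $d\ge2$ and any $D$, the compositions of all maps with winding bound $D$ are nowhere dense in $C(\mathcal K,\mathbb R^d)$.*

The classical setting requires the generators to preserve the cube. There, the answer is as follows.

**Theorem 5.** *The semigroup $C(\mathcal K,\mathcal K)$ has a dense subsemigroup generated by finitely many polynomial maps if and only if $d=1$. The same holds for maps that are real analytic near $\mathcal K$. Two polynomials suffice for $d=1$, and two $C^\infty$ maps suffice for every $d$.*

## 3 Connection to flow maps

Some intermediate maps are defined only locally, so we use the following notion.

**Definition 6.** Let $\mathcal F$ be a family of continuous maps from open subsets of $\mathbb R^d$ to $\mathbb R^d$. A continuous map on an open set is *reachable* from $\mathcal F$ if, on each compact subset of its domain, it is a uniform limit of compositions of members of $\mathcal F$ that are defined there. A smooth vector field on $\mathbb R^d$ is *admissible* if its time-$t$ map, on its natural domain, is reachable for every $t\in\mathbb R$.

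Locally uniform limits of reachable maps are reachable. So are compositions $f\circ g$: the image under $g$ of a compact set has a compact neighborhood on which $f$ is uniformly continuous and uniformly approximable.

The first lemma is the standard splitting principle, in the form we need.

**Lemma 7.**

1. *Let $X$ be a smooth field. Let $g_h$ be reachable maps whose domains contain any given compact set for small $h>0$. If $g_h(x)=x+hX(x)+o(h)$ locally uniformly as $h\downarrow0$, then the time-$t$ maps of $X$ are reachable for $t\ge0$.*
2. *Linear combinations and Lie brackets of admissible fields are admissible.*
3. *If all polynomial fields are admissible, then all orientation-preserving diffeomorphisms of $\mathbb R^d$ are reachable.*

Splitting needs a step size that tends to zero, and a finite vocabulary has no such parameter. We create one in three moves. We contract toward a fixed point of $P$, jump exactly onto a repelling fixed point of $Q$, and expand again. Since $\log3/\log2$ is irrational, the net scale factor can approach any real number.

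**Lemma 8.** *Let $P,Q$ be polynomial maps, and let $(\lambda,\mu)$ be $(-\frac12,3)$ or $(\frac12,-3)$. Let $U\ni0$ be open, and let $\Psi:U\to\mathbb R^d$ and $\Phi:\mathbb R^d\to\mathbb R^d$ be smooth. Assume that*

- *for some $k$, $\lambda^{-m}P^{km}\to\Psi$ locally uniformly on $U$ as $m\to\infty$;*
- *$Q(\Phi(x))=\Phi(\mu x)$ and $D\Phi(0)=I$;*
- *some composition $R$ of $P$ and $Q$ has $R(0)=\Phi(0)$ and $DR(0)=\kappa I$ with $\kappa\ne0$.*

*Let $\mathcal G$ consist of the dilations $x\mapsto cx$, $c\neq0$, and the map $N=\Psi\circ\Phi$ on $\Phi^{-1}(U)$. If $P$ is linear and $\Psi$ is the identity of $\mathbb R^d$, include $P$ in $\mathcal G$ as well. Then $\Phi\circ G\circ\Psi$ is reachable from $\{P,Q\}$ whenever $G$ is reachable from $\mathcal G$.*

## 4 Approximation in dimension one ($d=1$)

Flows on the line give only monotone maps. To go further, we need just one ordering of extrema, used repeatedly. A *lap* of a function is a maximal interval of strict monotonicity.

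**Definition 9.** A *pleat* is a continuous function $\rho$ on $[c_0,c_3]$ with three laps $[c_0,c_1]$, $[c_1,c_2]$, $[c_2,c_3]$ such that
$$\rho(c_0)<\rho(c_2)<\rho(c_1)<\rho(c_3).$$

**Lemma 10.** *Fix a pleat $\rho:J\to\mathbb R$. Let $f$ be continuous on a compact interval that is a union of finitely many laps of $f$, and let its values at the ends of the laps be distinct. Then*
$$f=v_k\circ\rho\circ v_{k-1}\circ\cdots\circ\rho\circ v_0$$
*for some $k\ge0$, where the $v_j$ are continuous and strictly monotone on compact intervals. The domain of $v_j$ lies in $\rho(J)$ for $j>0$, and its range lies in $J$ for $j<k$.*

The proof removes the lap of least height and applies the ordering-of-extrema argument of Cai (2023). Factorizations into simple folds are also familiar in continuum theory.

The monotone factors come from flows. We first produce translations, and then the fields $x^2\partial_x$ and $x^3\partial_x$. The last step depends on the Schwarzian derivative
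$$Sf=\frac{f'''}{f'}-\frac32\Big(\frac{f''}{f'}\Big)^2,\qquad S(f\circ g)=(Sf\circ g)\,(g')^2+Sg .$$
We need both of its signs, because inverses are not available.

**Lemma 11.** *In Lemma 8, let $d=1$ and let $U$ be an interval. Assume also that*

1. *$\Psi(0)=0$, $\Psi'>0$ on $U$, and $\Phi(0)\in U\setminus\{0\}$;*
2. *$\Phi$ maps some open interval diffeomorphically onto an interval $W\ni0$;*
3. *$SN$ takes both signs;*
4. *$P$ or $Q$ restricts to a pleat $\rho:J\to U$ with $J\subset W$.*

*Then every continuous function from a compact subinterval of $U$ into $W$ is a uniform limit of compositions of $P$ and $Q$.*

For the pair (1), $P$ supplies the contraction and the pleat, while $Q$ supplies the expansion and the positive Schwarzian derivative.

## 5 Approximation in higher dimensions ($d\ge2$)

### 5.1 Achieving the $L^p$-UAP

Write $\sinh^2t=\sum_{k\ge1}a_kt^{2k}$, and define
$$\psi(t)=\sum_{k\ge1}\frac{a_kt^{2k}}{9^k+3},\qquad \Phi(x)=\Big(\sinh x_1,\ x_2+\tfrac14+\psi(x_1),\ x_3,\dots,x_d\Big). \tag{3}$$
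The function $\psi$ is entire, with $\psi(t)=t^2/12+O(t^4)$ and $\psi(-3t)+3\psi(t)=\sinh^2t$. The map $\Phi$ is a diffeomorphism of $\mathbb R^d$. Since $\sinh3t=3\sinh t+4\sinh^3t$, the map $Q$ in (2) satisfies
$$Q(\Phi(x))=\Phi(-3x).$$
Lemma 8 therefore reduces the approximation of diffeomorphisms to the following statement.

**Lemma 12.** *Every diffeomorphism of $\mathbb R^d$ is reachable from the family consisting of the dilations, the linear map $P$ in (2), and the map $\Phi$ in (3).*

### 5.2 The obstruction to the $C$-UAP

No finite family of polynomial maps can play the role of the pleat when $d\ge2$. The reason is that winding a prime number of times cannot be split into smaller windings, even approximately. On $\mathbb R^d=\mathbb C\times\mathbb R^{d-2}$, put
$$f_q(re^{i\theta},y)=(re^{iq\theta},y).$$

**Lemma 13.** *Let $q>D$ be prime. Every composition $w$ of maps with winding bound $D$ satisfies $\max_{|x|\le1}|w(x)-f_q(x)|\ge\frac14$.*

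The lemma also applies to residual networks. A block $x\mapsto x+A\,\mathrm{ReLU}(Bx+b)$ with $m$ hidden neurons has at most $2^m$ affine pieces, and hence winding bound $2^m$. For $d_x=d_y=d\ge2$ and any fixed $m$, uniform universality with such blocks thus requires block width at least $d+1$. The lower bound of Zhou et al. (2026) in this case is $d$.

## 6 Conclusion

A finite polynomial vocabulary with the $C$-UAP exists exactly in dimension one, while one with the $L^p$-UAP exists in every dimension. In each positive case, two maps of degree at most three suffice. The generators store no information about the targets, which are encoded only in the order of composition.

Our proofs use nested limits, and we have not estimated the length of the compositions. We also do not know the least number of extra coordinates that can replace those used in Corollary 3.

## Appendix A. Proofs of the lemmas

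### A.1 Proof of Lemma 7

(1) Fix $t>0$ and a compact subset of the domain of the time-$t$ map. Its trajectories up to time $t$ have a compact neighborhood on which $X$ is $L$-Lipschitz. Put $h=t/n$. While the iterates of $g_h$ remain in this neighborhood, their errors satisfy
$$E_0=0,\qquad E_{j+1}\le(1+Lh)E_j+o(h),$$
uniformly in $j$ and in the initial point. Hence the iterates do remain there for large $n$, and $E_n\to0$. For $t=0$, use $g_h\to\mathrm{id}$.

(2) Scalar multiples are admissible by definition. The composition of the time-$h$ maps of $X$ and $Y$ is $\mathrm{id}+h(X+Y)+O(h^2)$. The commutator of their time-$\sqrt h$ maps is $\mathrm{id}+h[X,Y]+O(h^{3/2})$. Apply (1). For negative times, change the signs of both fields in the sum, and exchange the fields in the bracket.

(3) Let $f$ be an orientation-preserving diffeomorphism. The diffeomorphisms
$$x\mapsto tf(0)+\frac{f(tx)-f(0)}t$$
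form a smooth isotopy from $Df(0)$ to $f$, and $Df(0)$ is joined to $I$ by a smooth path of invertible matrices. Thus $f$ is the flow map of a field that is smooth in space and piecewise smooth in time. On a compact neighborhood of the trajectories of a given compact set, approximate this field uniformly by one that is polynomial in space and piecewise constant in time. Gronwall's inequality, with the Lipschitz constant of the original field, shows that the flows are close. The approximating flow is a composition of reachable maps. ∎

### A.2 Proof of Lemma 8

Let $c\ne0$. For every $M$, the numbers $9^n/4^m$ with $m,n\ge M$ are dense in $(0,\infty)$, because $\log9/\log4$ is irrational. One of $\lambda,\mu$ is negative. We can therefore choose $m,n\to\infty$ with $\kappa\lambda^m\mu^n\to c$.

Let $\Phi^{-1}$ be the local inverse that sends $\Phi(0)$ to $0$. Then $\Phi^{-1}(R(y))=\kappa y+O(|y|^2)$. On a compact subset of $U$ we have $P^{km}=\lambda^m(\Psi+o(1))$. Hence
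$$Q^n\circ R\circ P^{km}=\Phi\big(\mu^n\,\Phi^{-1}\circ R\circ P^{km}\big)=\Phi\big(\kappa\lambda^m\mu^n(\Psi+o(1))\big)\longrightarrow\Phi\circ(c\Psi).$$
So $T_c=\Phi\circ(c\Psi)$ is reachable from $\{P,Q\}$.

Write $c$ also for the dilation by $c$. Every composition of dilations and $N$ has the form $G=c_j\circ N\circ\cdots\circ N\circ c_0$, and then
$$\Phi\circ G\circ\Psi=T_{c_j}\circ\cdots\circ T_{c_0}.$$
If $P$ is included, it commutes with the dilations. Each $c_i$ is then replaced by $c_iP^{l_i}$, and each $T_{c_i}$ by $T_{c_i}\circ P^{l_i}$. Passing to limits completes the proof. ∎

### A.3 Proof of Lemma 10

We first recall the argument of Cai (2023). Suppose that $h$ and $g$ have the same number of laps, and that their values at the ends of the laps are distinct and ordered in the same way. Choose an increasing piecewise linear $v$ that sends these values of $g$ to those of $h$. Define $u=(v\circ g)^{-1}\circ h$ on each lap, using the corresponding lap of $g$. Then $u$ is an increasing homeomorphism and
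$$h=v\circ g\circ u. \tag{4}$$

Let the laps of $f$ have ends $x_0<\dots<x_n$, and put $y_i=f(x_i)$. We use induction on $n$. The case $n=1$ holds with $k=0$. For $n\ge2$, choose $i$ minimizing $|y_i-y_{i-1}|$. The adjacent laps have strictly greater height, since the $y_j$ are distinct.

*Case $1<i<n$.* Both $y_{i-1}$ and $y_i$ lie strictly between $y_{i-2}$ and $y_{i+1}$. Let $\ell$ be the affine function that agrees with $f$ at $x_{i-2}$ and $x_{i+1}$. On $[x_{i-2},x_{i+1}]$, put $F=\ell$ and $h=\ell^{-1}\circ f$. Elsewhere, put $F=f$ and $h=\mathrm{id}$. Then $f=F\circ h$, the function $F$ has $n-2$ laps, and $h$ is a pleat.

*Case $i=1$.* Here $y_0$ lies strictly between $y_1$ and $y_2$. Put $F=f|_{[x_1,x_n]}$. Let $h=(f|_{[x_1,x_2]})^{-1}\circ f$ on $[x_0,x_1]$, and $h=\mathrm{id}$ elsewhere. Then $f=F\circ h$, and $F$ has $n-1$ laps. The function $h$ has two laps with $h(x_1)<h(x_0)<h(x_n)$. This is the ordering of $\rho|_{[c_1,c_3]}$.

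*Case $i=n$.* The symmetric construction gives an $h$ with the ordering of $\rho|_{[c_0,c_2]}$.

In each case, apply (4) to $h$ and the induction hypothesis to $F$, and merge the two adjacent monotone factors. ∎

### A.4 Proof of Lemma 11

In Steps 1–3, reachability refers to the family $\mathcal G$ of Lemma 8.

*Step 1: affine maps.* By condition 1, $s=N(0)$ and $N'(0)$ are nonzero. By condition 2, there is $t_0$ with $N(t_0)=0$ and $N'(t_0)\ne0$. Since $s\ne0$, we have $t_0\ne0$. For every $\tau\in\mathbb R$,
$$\frac1\varepsilon N\Big(\frac{t_0+\varepsilon\tau}{s}\,N(\varepsilon x)\Big)\longrightarrow N'(t_0)\Big(\tau+\frac{t_0N'(0)}s\,x\Big)$$
locally uniformly as $\varepsilon\to0$. The left side is a composition of members of $\mathcal G$. Composing the limit with dilations gives every invertible affine map.

*Step 2: the field $x^2\partial_x$.* Whenever $N'(z)\neq0$, the map
$$N_z(x)=\frac{N(z+x)-N(z)}{N'(z)}=x+\alpha_zx^2+\beta_zx^3+O(x^4)$$
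is reachable near $0$. By condition 3, some $z$ has $\alpha_z\ne0$. For either sign of $h$,
$$h^{-1}N_z(hx)=x+h\alpha_zx^2+O(h^2).$$
By Lemma 7, $x^2\partial_x$ is admissible.

*Step 3: all polynomial fields.* The map $M_z(y)=y/(1+\alpha_zy)$ is a flow map of $x^2\partial_x$ near $0$, so it is reachable there. Since $\beta_z-\alpha_z^2=SN(z)/6$, expansion gives
$$h^{-1/2}M_z\big(N_z(h^{1/2}x)\big)=x+\frac h6\,SN(z)\,x^3+O(h^{3/2}).$$
Both signs of $SN(z)$ occur, so $x^3\partial_x$ is admissible. The identity
$$[x^2\partial_x,x^k\partial_x]=(k-2)x^{k+1}\partial_x$$
now gives all polynomial fields. By Lemma 7 and Step 1, all diffeomorphisms of $\mathbb R$ are reachable. By smoothing, so is every continuous strictly monotone function on an open interval.

*Step 4: conclusion.* Let $v$ be a continuous strictly monotone function from a compact subinterval of $U$ into $W$. Extend it, with the same properties, to a slightly larger open interval. Using the inverse of $\Phi$ from condition 2, write
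$$v=\Phi\circ(\Phi^{-1}\circ v\circ\Psi^{-1})\circ\Psi .$$
By Step 3 and Lemma 8, $v$ is reachable from $\{P,Q\}$.

Approximate the target by a piecewise linear function into $W$ with distinct values at its nodes, and factor this function by Lemma 10. By condition 4, every monotone factor is of the kind just considered, and $\rho$ is a restriction of $P$ or $Q$. The composition is therefore a uniform limit of compositions of $P$ and $Q$. ∎

### A.5 Proof of Lemma 12

*Step 1: translations.* Put $b=e_2/4$. We have $\Phi(0)=b$ and $\Phi(-b)=0$, and $D\Phi=I$ at both points. Hence, for every $\tau\in\mathbb R$,
$$\varepsilon^{-1}\Phi\big((-1+\varepsilon\tau)\,\Phi(-\varepsilon x)\big)\longrightarrow x+\tau b$$
locally uniformly. The map $P^{-1}=2P^{d-1}$ is reachable, and $P$ permutes the coordinate axes cyclically. Conjugating by powers of $P$ therefore gives all translations.

*Step 2: linear maps.* Each linear map $D\Phi(z)$ is reachable, as the limit of $\varepsilon^{-1}(\Phi(z+\varepsilon x)-\Phi(z))$. For either sign of $h$,
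$$D\Phi(he_1)\,x=x+\tfrac h6\,x_1e_2+O(h^2),$$
so $x_1\partial_2$ is admissible. Conjugating by powers of $P$ gives $x_i\partial_{i+1}$, with indices modulo $d$. Brackets then give $x_i\partial_j$ for all $i\ne j$.

The flows of these fields are the elementary matrices, which generate $SL_d(\mathbb R)$. The determinant of $P$ is negative for even $d$, and that of $-I$ is negative for odd $d$. Together with dilations and translations, this gives every invertible affine map. In particular, the class of admissible fields is invariant under linear changes of coordinates.

*Step 3: quadratic fields.* For either sign of $h$,
$$h^{-1}D\Phi(z)^{-1}\big(\Phi(z+hx)-\Phi(z)\big)=x+\tfrac h2D\Phi(z)^{-1}D^2\Phi(z)(x,x)+O(h^2).$$
Taking $z=0$ shows that $x_1^2\partial_2$ is admissible. Taking $z=e_1$ gives $x_1^2(\tanh(1)\,\partial_1+\gamma\,\partial_2)$ for some constant $\gamma$. Hence $x_1^2\partial_1$ is admissible, and by symmetry so is $x_2^2\partial_2$.

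*Step 4: all polynomial fields.* We have
$$\begin{aligned}
[x_1^2\partial_1,\ x_1^k\partial_2]&=k\,x_1^{k+1}\partial_2,\\
[x_1^k\partial_2,\ x_2^2\partial_2]&=2\,x_1^kx_2\,\partial_2,\\
[x_2\partial_1,\ x_1^{k+1}\partial_2]&=(k+1)\,x_1^kx_2\,\partial_2-x_1^{k+1}\partial_1 .
\end{aligned}$$
Thus $x_1^k\partial_2$ and $x_1^k\partial_1$ are admissible for all $k$. For a linear form $\ell$ and a vector $v$, the field $\ell(x)^kv$ is linearly conjugate to a multiple of one of these two. Such fields span all polynomial fields.

Lemma 7 now gives the orientation-preserving diffeomorphisms. Composing with a reflection gives the others. ∎

### A.6 Proof of Lemma 13

We use Leray's product formula (Deimling, 1985, §5). Let $B$ be bounded and open, let $g,h:\mathbb R^d\to\mathbb R^d$ be continuous, and let $y\notin g(h(\partial B))$. Then
$$\deg(g\circ h,B,y)=\sum_\Omega\deg(h,B,\Omega)\,\deg(g,\Omega,y). \tag{5}$$
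Here $\Omega$ runs over the bounded components of $\mathbb R^d\setminus h(\partial B)$, and $\deg(h,B,\Omega)$ is the degree at any point of $\Omega$.

Let $B$ and $B'$ be the open balls about $0$ of radii $1$ and $\frac12$. Suppose that $w=g_n\circ\dots\circ g_1$ satisfies $|w-f_q|<\frac14$ on $\overline B$. Since $|f_q(x)|=|x|$, we have:

- (a) $|w|<\frac34$ on $B'$, and $|w|>\frac34$ on $\partial B$;
- (b) if $x\in B$ and $w(x)=w(0)$, then $x\in B'$.

Put $h_k=g_k\circ\dots\circ g_1$ and $h_0=\mathrm{id}$. By (a), the connected set $h_k(B')$ misses $h_k(\partial B)$. It thus lies in a single component $\Omega_k$ of the complement. Let $m_k=\deg(h_k,B,h_k(0))$. Then $m_0=1$. Homotopy invariance gives $m_n=\deg(f_q,B,0)=q$, since a generic point of $B$ has $q$ preimages under $f_q$, all with positive Jacobian.

Apply (5) with $g=g_k$, $h=h_{k-1}$ and $y=h_k(0)$. If the term of $\Omega$ is nonzero, then $\Omega\subset h_{k-1}(B)$, and some $z\in\Omega$ satisfies $g_k(z)=h_k(0)$. Write $z=h_{k-1}(x)$ with $x\in B$. Then $w(x)=w(0)$, so $x\in B'$ by (b). Therefore $\Omega=\Omega_{k-1}$.

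At most one term is thus nonzero, and $m_k=m_{k-1}r_k$ for an integer $r_k$ with $|r_k|\le D$. It follows that $q=r_1\cdots r_n$, which is impossible for a prime $q>D$. ∎

## Appendix B. Proofs of the main results

We use the Koenigs and Poincaré linearization theorems for a real polynomial $g$ of one variable (Milnor, 2006, §8):

- If $g(0)=0$ and $\lambda=g'(0)$ satisfies $0<|\lambda|<1$, then $\lambda^{-m}g^m$ converges locally uniformly on the complex basin of $0$.
- If $g(b)=b$ and $\mu=g'(b)$ satisfies $|\mu|>1$, then there is a real entire function $\Phi$ with $\Phi(0)=b$, $\Phi'(0)=1$ and $g(\Phi(t))=\Phi(\mu t)$.

### B.1 Proof of Theorem 1

We check the hypotheses of Lemmas 8 and 11, with $(\lambda,\mu)=(-\frac12,3)$, $k=1$ and $U=(-\sqrt{18},\sqrt{18})$.

On $U$ we have $|P(x)|\le|x|/2$ and $P'(x)=-\frac12(1-x^2/18)$. Hence $\Psi=\lim(-2)^mP^m$ is analytic on $U$, with $\Psi(0)=0$ and
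$$\Psi'(x)=\prod_{m\ge0}\Big(1-\frac{P^m(x)^2}{18}\Big)>0 .$$

Put $\Phi(t)=\sinh t-1$. Then $Q(\Phi(t))=\Phi(3t)$, $\Phi'(0)=1$ and $\Phi(0)=-1\in U$. The map $\Phi$ is a diffeomorphism onto $W=\mathbb R$. For $R=P\circ Q$, we have
$$R(0)=P(6)=-1,\qquad R'(0)=P'(6)\,Q'(0)=\tfrac{15}2 .$$
This verifies the hypotheses of Lemma 8 and conditions 1 and 2.

For condition 3, we compute
$$SP(x)=-\frac{4x^2+36}{(18-x^2)^2},\qquad S\Psi=\sum_{m\ge0}(SP\circ P^m)\,\big((P^m)'\big)^2 .$$
On $[-1,1]$ this gives $0>S\Psi\ge-\frac{40}{289}\cdot\frac43>-\frac15$. Moreover,
$$SN(t)=S\Psi(\Phi(t))\cosh^2t+1-\tfrac32\tanh^2t .$$
At $t=0$, this exceeds $\frac45$. Where $\sinh t=2$, we have $\Phi(t)=1$ and $\tanh^2t=\frac45$, so it is negative.

For condition 4, take $J=[-9,9]$. The values of $P$ at $-9,-\sqrt{18},\sqrt{18},9$ are $-\frac94,\sqrt2,-\sqrt2,\frac94$. Hence $P|_J$ is a pleat with range in $U$.

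Since $[-1,1]\subset U$ and $W=\mathbb R$, Lemma 11 proves the theorem. ∎

### B.2 Proof of Theorem 2

Apply Lemma 8 with $(\lambda,\mu)=(\frac12,-3)$, $k=d$, $U=\mathbb R^d$, $\Psi=\mathrm{id}$, and $\Phi$ from (3). We have $P^d=\frac12I$. The composition $R=P^{2d}\circ Q$ satisfies
$$R(0)=e_2/4=\Phi(0),\qquad DR(0)=-\tfrac34I .$$
Let $f$ be a diffeomorphism. By Lemma 12, $\Phi^{-1}\circ f$ is reachable from $\mathcal G$. By Lemma 8, $f$ is reachable from $\{P,Q\}$.

For the $L^p$-UAP, we use the following result of Li et al. (2022), in the form stated by Cai (2023, §4). For $d\ge2$, every continuous map $\mathbb R^d\to\mathbb R^d$ is a limit in $L^p(\mathcal K,\mathbb R^d)$ of flow maps of equations
$$\dot x=A(t)\tanh(B(t)x+b(t))$$
with piecewise constant coefficients. These flow maps are diffeomorphisms of $\mathbb R^d$, and continuous maps are dense in $L^p$. The claim follows from the first part. ∎

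### B.3 Proof of Corollary 3

Approximate $f$ by a polynomial map $\tilde f$, and apply Theorem 2 to the diffeomorphism $(x,y)\mapsto(x,y+\tilde f(x))$. ∎

### B.4 Proof of Theorem 4

(1) If an iterate $g^n$ is close enough to $x\mapsto x/2$ on $\mathcal K$, then $g^n(\mathcal K)\subset\mathcal K$. Every iterate then maps $\mathcal K$ into the compact set $\bigcup_{j<n}g^j(\mathcal K)$. Large translations cannot be approximated.

(2) We claim that every composition $w$ of polynomials of degree at most two has the following property:

$(*)$ If $w$ maps $(u,v)$ into the open interval between $w(u)$ and $w(v)$, then $w$ is monotone on $[u,v]$.

Write $w=F\circ g$, where $g$ is the first polynomial applied. Under the hypothesis of $(*)$, $g$ is not constant, and $w$ takes each of the values $w(u)$ and $w(v)$ only once on $[u,v]$. If $g$ had its vertex in $(u,v)$, reflecting the nearer endpoint in the vertex would give a second point with the same value. So $g$ is strictly monotone on $[u,v]$, and $F$ satisfies the hypothesis on $g([u,v])$. Induction on the length proves $(*)$.

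Now let $\mathcal O$ be the set of $f\in C(\mathcal K,\mathbb R)$ for which there are $A<B$ and $x_0<x_1<x_2<x_3$ with
$$f(x_0)<A,\qquad f(x_1)>f(x_2),\qquad f(x_3)>B,$$
$$f<B\ \text{ on }[x_0,x_2],\qquad f>A\ \text{ on }[x_1,x_3].$$
This set is open. It is dense, because a small pleat can be inserted into any continuous function.

For $f\in\mathcal O$, let $u$ be the last point of $[x_0,x_1]$ where $f=A$, and let $v$ be the first point of $[x_2,x_3]$ where $f=B$. Then $(*)$ fails on $[u,v]$. Hence $\mathcal O$ contains no composition.

(3) Fix a prime $q>D$, a map $f\in C(\mathcal K,\mathbb R^d)$ and $\eta>0$. Choose $r<\frac12$ such that $|f(x)-f(0)|<\eta$ for $|x|\le2r$. Define
$$\tilde f(x)=f(0)+\eta f_q(x/r)\ \text{ for }|x|\le r,\qquad \tilde f(x)=f(x)\ \text{ for }|x|\ge2r,$$
and interpolate linearly along the radii in between. Then $|\tilde f-f|\le2\eta$. Affine rescalings have winding bound $1$, so Lemma 13 shows that every composition has distance at least $\eta/4$ from $\tilde f$. Thus every open set contains a ball with no compositions. ∎

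### B.5 Proof of Theorem 5

**Two polynomials for $d=1$.** Put $P(x)=-x/2$, $\alpha=-\frac14$, $b=\frac14$ and $\beta=\frac34$. Choose a smooth map $Q:\mathcal K\to\mathcal K$ with the following properties:

- It takes the value $-1$ only at $\alpha$ and the value $1$ only at $\beta$, and both extrema are nondegenerate.
- $Q'>0$ on $(\alpha,\beta)$, and $Q(0)=-\frac12$.
- Its only fixed point in $[\alpha,\beta]$ is $b$, with $Q'(b)=3$ and $SQ(b)>0$. For example, take $Q(x)=b+3(x-b)+(x-b)^3$ near $b$.
- On $J=[-0.9,-0.5]$, it is a pleat with exactly two critical points, both nondegenerate.

These properties persist under $C^3$-small changes that preserve the values and first derivatives at $\alpha,0,b,\beta$. By Weierstrass approximation in $C^3$, followed by a Hermite correction, we may take $Q$ to be a polynomial.

Lemma 8 applies with $U=\mathbb R$, $\Psi=\mathrm{id}$, $R=P\circ Q$, and $\Phi$ the Poincaré function of $Q$ at $b$. Conditions 1 and 4 of Lemma 11 hold with $W=(-1,1)$.

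Let $\iota:W\to(\alpha,\beta)$ be the inverse branch of $Q$. Its iterates converge to $b$ locally uniformly. Using the local inverse of $\Phi$ at $b$, put $\chi(y)=3^n\Phi^{-1}(\iota^n(y))$, which is independent of $n$ for large $n$. Then $\chi'>0$ and $\Phi\circ\chi=\mathrm{id}$ on $W$. This is condition 2.

The chain rule for $S$, applied to $Q(\Phi(t))=\Phi(3t)$, gives $S\Phi(0)=SQ(b)/8>0$. Since $Q'(\beta)=0$, the point $3\chi(\beta)$ is critical for $\Phi$. The Schwarzian derivative of a nonconstant real analytic function tends to $-\infty$ at a critical point. As $N=\Phi$, condition 3 holds.

By Lemma 11, the compositions approximate every continuous map $\mathcal K\to(-1,1)$. These maps are dense in $C(\mathcal K,\mathcal K)$.

**No finite analytic family for $d\ge2$.** Let $g:\mathcal K\to\mathcal K$ be analytic near $\mathcal K$. By Gabrielov (1968), the number of components of $g^{-1}(y)\cap\mathcal K$ is at most some $D$ independent of $y$. Extend $g$ to $\mathbb R^d$ by composing with the nearest-point projection onto $\mathcal K$. Almost every $y$ is a regular value of $g|_{\mathcal K}$ outside $g(\partial\mathcal K)$. Such a point has at most $D$ preimages under the extension, all of them regular and interior to $\mathcal K$. The extension therefore has winding bound $D$.

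A finite family has a common winding bound $D$. For a prime $q>D$, the restriction of $f_q$ to the closed unit ball extends to a continuous self-map of $\mathcal K$. By Lemma 13, this map cannot be approximated.

**Two smooth maps for every $d$.** This part adapts the classical lookup-table construction. Put $P(x)=x/10$, $c=e_1/2$, $b=-e_1/2$ and $\mathcal K_z=z+\mathcal K/10$. We define $Q$ near the three disjoint cubes $\mathcal K_0$, $\mathcal K_b$ and $\mathcal K_c$.

Near $\mathcal K_0$, put $Q(x)=x+c$. For $k\ge1$ and $x\in\mathcal K$, we then have
$$A_k(x):=Q\circ P^k\circ Q\circ P(x)=c+10^{-k}(c+x/10).$$
The cubes $A_k(\mathcal K)$ are disjoint, lie in the interior of $\mathcal K_c$, and accumulate only at $c$.

Near $\mathcal K_b$, let $Q$ be a product of smooth nondecreasing functions with values in $[-1,1]$. Choose them so that $Q$ maps the interior of $\mathcal K_b$ diffeomorphically onto the interior of $\mathcal K$, its inverse $\iota$ is an affine contraction near the fixed point $b$, and $\iota^n\to b$ locally uniformly.

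Let $(F_k)$ be a sequence of polynomial maps from $\mathcal K$ into its interior that is dense in $C(\mathcal K,\mathcal K)$. Choose smooth cutoffs $0\le\theta_k\le1$, equal to $1$ on $A_k(\mathcal K)$, with disjoint supports on which $F_k\circ A_k^{-1}$ takes values in the interior of $\mathcal K$. Near $\mathcal K_c$, put
$$Q=b+\sum_{k\ge1}\theta_k\cdot\big(\iota^{n_k}\circ F_k\circ A_k^{-1}-b\big),$$
where $n_k$ is so large that the $k$-th term has $C^k$ norm at most $2^{-k}$. This map is smooth and has values in $\mathcal K$.

Since $\mathcal K$ is convex, a partition of unity joins the three pieces into a smooth map $Q:\mathcal K\to\mathcal K$. By construction, $Q^{n_k+1}\circ A_k=F_k$ for every $k$, so the compositions of $P$ and $Q$ are dense. ∎
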